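# Train High, Label Low: Dropout Self-Training Recovers Topics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Poisson topic model, a classifier trained on documents thinned by dropout can do much better on whole documents than it did in training. We ask whether this gain can take the place of labels. Let $\tilde x$ be the document $x$ after dropout at rate $\delta$, and score a labeling $Z$ by $I(Z;\tilde x)-(1-\delta)I(Z;x)$. We show that in every Poisson topic model the topic posterior is the essentially unique maximizer of this score, and that the coefficient $1-\delta$ cannot be changed. Retraining dropout logistic regression on its own predictions, with an intercept correction, never lowers the score and converges locally to the exact posterior. With finitely many topics, $d$ words and $n$ unlabeled documents, the empirical maximizer estimates the posterior at rate $\widetilde O(\sqrt{d/n})$. The documents may be short and the topics may overlap.

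## 1 Introduction

Dropout [1] trains a classifier on randomly corrupted inputs. Wager, Fithian, Wang and Liang [2] studied it in a Poisson topic model, where it deletes each word with probability $\delta$. They proved that a well-balanced linear classifier with error $\tilde\varepsilon$ on the thinned documents of a topic has error $\widetilde O(\tilde\varepsilon^{1/(1-\delta)}+\lambda^{-1/2})$ on whole documents of expected length $\lambda$. They called this *altitude training*. They also proved that dropout preserves the class probabilities when length is independent of topic.

Both results start from labels that are already tied to the topics. We ask whether dropout can find such labels by itself. A classifier that is better on whole documents than on thinned ones can serve as its own teacher: it labels whole documents, is retrained on their thinned versions, and repeats. This scheme works well in practice [3, 4], and the experiments in [3] attribute much of its success to dropout. However, when topics overlap, even the best teacher makes many mistakes, and retraining might reinforce them. We show that the scheme optimizes a simple objective whose optimum is the Bayes posterior.

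**Main Result.** Let $Z$ be a label drawn from a distribution $q(x)$ that depends on the document, and define

$$J(q)=I(Z;\tilde x)-(1-\delta)\,I(Z;x).\tag{1}$$

Dropout keeps a fraction $1-\delta$ of the words. The score $J$ measures how much information about $Z$ survives beyond that fraction. It involves no labeled data and no model for $x$.

In Section 3 we show that the topic posterior $q^*$ maximizes $J$, and that every maximizer recovers the topics. This holds for all $\delta\in(0,1)$, for continuous topic distributions, and for topics of unequal lengths. In Section 4 we take $K$ topics and let $\hat q$ maximize the training version of (1) over $K$-class logistic models. After renaming the classes,

$$\mathbb E\,\|\hat q(x)-q^*(x)\|_1\le C\sqrt{\frac{d\log^3 n}{n}}.\tag{2}$$

The constant depends only on $K$, $\delta$, the smallest topic probability, and the smallest total variation distance between two topics. There is no $\lambda^{-1/2}$ term and no condition on the weights. Section 5 shows that self-training is an ascent method for this objective.

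**Other perspectives on self-training.** Frei et al. [5] prove that self-training reaches the Bayes rule in two-component mixtures with rotationally symmetric noise. Wei et al. [6] allow general classifiers, but their bounds require nearly separated classes. We recover the whole posterior for any number of overlapping, unbalanced topics, with no symmetry. On the other hand, [5] gives an explicit basin of attraction and we do not. Splitting documents is also known to yield representations from which a further linear map extracts posterior information [7, 8]. In our setting the learned classifier is itself the posterior.

The score (1) is an information bottleneck objective, and our iteration is a parametric form of the alternating scheme of Tishby, Pereira and Bialek [9]. The closest earlier work is by Slonim and Weiss [10], who relate EM for multinomial mixtures to the bottleneck whose relevance variable is a single word. Correlation explanation [11] is similar in spirit. Both correspond to the limit $\delta\to1$. To our knowledge, it has not been observed that the bottleneck identifies the topics exactly at every dropout rate.

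Our starting point is Yu's thinning inequality [12]. Kavvadias [13] characterizes its equality cases in one dimension and bounds its deficit for ultra log-concave densities. We need a bound for arbitrary laws in any dimension, and prove one in the appendix.

## 2 Dropout Self-Training for Topic Models

Throughout, $t=1-\delta\in(0,1)$, and $\|\cdot\|$ is the $\ell_1$ norm of a vector or signed measure. We write $\Pi_\mu$ for the law of independent Poisson counts with means $\mu\in[0,\infty)^d$.

**The Model.** As in [2], a document has a random topic $\tau$ and word counts $x\mid\tau\sim\Pi_{\lambda^{(\tau)}}$. We write $P$ for the law of $x$ and assume $\mathbb E\|x\|^2<\infty$. Binomial dropout draws $\tilde x_j\sim\operatorname{Binom}(x_j,t)$ independently. If $x\sim Q$, we write $\widetilde Q$ for the law of $\tilde x$, so that $\widetilde\Pi_\mu=\Pi_{t\mu}$.

A *labeling* $q$ assigns a distribution over labels to each document. Given $x$, the label $Z\sim q(x)$ is independent of $(\tau,\tilde x)$. For a labeling with $K$ classes, we write $p_z=\mathbb E q_z(x)$ for the class frequencies.

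**Self-Training.** Let $\mathcal F_{\rm lin}$ be the class of logistic models $r_z(x)\propto\exp(w_z\cdot x+c_z)$, $z=1,\dots,K$. Given a *teacher* $q$ with positive entries, we fit a *student* by dropout logistic regression:

$$r=\arg\max_{r\in\mathcal F_{\rm lin}}\ \mathbb E\sum_z q_z(x)\log r_z(\tilde x).\tag{3}$$

The next teacher is

$$q^+_z(x)\ \propto\ p_z\exp\Big\{\frac1t\,\mathbb E\Big[\log\frac{r_z(\tilde x)}{p_z}\,\Big|\,x\Big]\Big\}\ \propto\ \exp\Big\{w_z\cdot x+\log p_z+\frac{c_z-\log p_z}{t}\Big\}.\tag{4}$$

Thus we apply the student's weights to the whole document without rescaling them, and we adjust the intercepts.

For a class $\mathcal F$ of students, define

$$V(q,r)=\mathbb E\sum_z q_z(x)\Big[\log\frac{r_z(\tilde x)}{p_z}-t\log\frac{q_z(x)}{p_z}\Big],\qquad J_{\mathcal F}(q)=\sup_{r\in\mathcal F}V(q,r).\tag{5}$$

Then $J_{\mathcal F}(q)\le J(q)$, with equality if $\mathcal F$ contains the conditional law of $Z$ given $\tilde x$. We write $\hat p$, $\widehat V$ and $\widehat J_{\mathcal F}$ for the same quantities under the empirical distribution of $n$ independent documents $x^{(1)},\dots,x^{(n)}$.

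## 3 Altitude Training Without Labels: Linking Dropout and Topics

Our first result allows any topic distribution, including latent Dirichlet allocation, and labels in any standard Borel space.

**Theorem 1.** *In a Poisson topic model, every labeling $q$ satisfies*

$$J(q)\le J(q^*)\qquad\text{and}\qquad J(q)\le\delta\,I(Z;\tau).$$

*The first bound is an equality if and only if $x\mid Z\sim\Pi_{\mu(Z)}$ for some function $\mu$. In that case $(\mu(Z),x)$ has the same law as $(\lambda^{(\tau)},x)$.*

Every maximizer is therefore the topic posterior, up to renaming labels and splitting them at random. The second bound applies to suboptimal labelings too. A positive score certifies that the labels carry information about the unobserved topic.

**The Idea Behind Theorem 1.** The full proof is in the appendix. For a law $Q$ on documents with finite second moments, and any $\mu\in(0,\infty)^d$, define the *deficit*

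$$D(Q)=t\,\mathrm{KL}(Q\,\|\,\Pi_\mu)-\mathrm{KL}(\widetilde Q\,\|\,\Pi_{t\mu}).\tag{6}$$

It does not depend on $\mu$, because Poisson log-likelihood ratios are affine and so

$$\mathbb E\Big[\log\frac{\Pi_{t\nu}(\tilde x)}{\Pi_{t\mu}(\tilde x)}\,\Big|\,x\Big]=t\log\frac{\Pi_\nu(x)}{\Pi_\mu(x)}.\tag{7}$$

The thinning inequality says that $D(Q)\ge0$. This is an entropic form of altitude training: departures from a topic are at least $1/(1-\delta)$ times as costly on whole documents as on thinned ones. Expanding the mutual informations in (1) gives

$$J(q)=D(P)-\mathbb E\,D\big(\mathcal L(x\mid Z)\big).\tag{8}$$

The deficit vanishes only at Poisson laws. To maximize $J$, a labeling must therefore decompose $P$ into Poisson components, and there is only one such decomposition.

## 4 A Generalization Bound for Self-Training

To make Theorem 1 quantitative we use two assumptions. From now on, labelings have $K$ classes.

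**Assumption 1: finitely many topics.** There are $K\ge2$ topics, with probabilities $p^*_\tau\ge p_{\min}>0$. All rates $\lambda_j^{(\tau)}$ are positive.

Positivity places $q^*$ in $\mathcal F_{\rm lin}$, along with the posterior $r^*$ of $\tau$ given $\tilde x$. The bounds in this section do not depend on how small the rates are.

**Assumption 2: distinct topics.** For some $\gamma>0$, we have $\|\Pi_{\lambda^{(\tau)}}-\Pi_{\lambda^{(\tau')}}\|\ge\gamma$ whenever $\tau\ne\tau'$.

Any $K$ different topics satisfy this for some $\gamma$. In particular, the Bayes rule may be barely better than guessing.

We measure accuracy by

$$\operatorname{dist}(q,q^*)=\min_\sigma\ \mathbb E\sum_\tau|q_{\sigma(\tau)}(x)-q^*_\tau(x)|,$$

where $\sigma$ ranges over permutations.

**Theorem 2.** *Under Assumptions 1–2, there is a constant $C=C(K,p_{\min},\gamma)$ such that every labeling satisfies*

$$\operatorname{dist}(q,q^*)^2\le\frac{C}{\min\{\delta,1-\delta\}}\,\big(J(q^*)-J(q)\big).$$

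Our finite-sample bound also covers nonlinear classifiers. Say that $\mathcal F$ has *complexity* $d_{\mathcal F}\ge1$ if, for every distribution on documents and every $\epsilon\in(0,1)$, it is covered by $(e/\epsilon)^{d_{\mathcal F}}$ balls of radius $\epsilon$ in the metric $\mathbb E\|q(x)-q'(x)\|$. The class $\mathcal F_{\rm lin}$ has complexity at most $C(K)\,d$.

**Theorem 3.** *Suppose that Assumptions 1–2 hold, that $\mathcal F\supseteq\mathcal F_{\rm lin}$ has complexity $d_{\mathcal F}$, and that $n\ge2$. Let $\hat q\in\mathcal F$ maximize $\widehat J_{\mathcal F}$ over $\mathcal F$ to within $1/n$. Then*

$$\mathbb E\operatorname{dist}(\hat q,q^*)^2\le C\,\frac{d_{\mathcal F}\log^3n}{n},\qquad C=C(K,p_{\min},\gamma,\delta).$$

Theorem 2 and uniform convergence would give a distance of order only $n^{-1/4}$. The faster rate arises because the objective behaves like a log-likelihood. Every student implicitly defines a measure on documents, and the thinning inequality forces that measure to have mass at most one.

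Now suppose, as in [2], that a binary class $y$ is independent of $x$ given $\tau$. Each class may contain several topics, so the Bayes boundary need not be linear.

**Corollary 4.** *Take $\mathcal F=\mathcal F_{\rm lin}$ in Theorem 3. Let $\hat h$ minimize the zero-one loss on $n_\ell$ further, labeled documents among the rules $\mathbb I\{a\cdot\hat q(x)>0\}$, $a\in\mathbb R^K$. Then*

$$\mathbb E\operatorname{Err}(\hat h)-\operatorname{Err}_{\rm Bayes}\le C\Big(\sqrt{\frac{d\log^3n}{n}}+\sqrt{\frac K{n_\ell}}\Big).$$

The number of labels needed does not grow with the vocabulary. This is a familiar benefit of fitting a mixture model [14], obtained here from a discriminative objective.

## 5 The Convergence and Bias of Self-Training

We return to the iteration (3)–(4) and write $J_{\rm lin}$ for $J_{\mathcal F_{\rm lin}}$. The first result needs no generative assumption, so it applies to the training set.

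**Proposition 5.** *For any distribution of documents with finite mean, and any positive labeling $q$,*

$$J_{\rm lin}(q^+)\ge J_{\rm lin}(q)+(1-\delta)\,\mathbb E\,\mathrm{KL}\big(q(x)\,\|\,q^+(x)\big).$$

Together with Theorem 2, this bounds the distance from $q^*$ of every population iterate in terms of the initial score, uniformly in $d$ and in the document length. Close to $q^*$ we have convergence.

**Theorem 6.** *Under Assumptions 1–2, there are $\epsilon_0>0$ and $\rho<1$, depending on the model and on $\delta$, such that the following holds for each fixed positive labeling $q^{(0)}$ with $\operatorname{dist}(q^{(0)},q^*)<\epsilon_0$.*

1. *The population iterates satisfy $\operatorname{dist}(q^{(k)},q^*)=O(\rho^k)$.*
2. *With probability tending to one, the iterates on $n$ documents converge geometrically. Their limit is at distance $O_P(n^{-1/2})$ from $q^*$.*

**The Role of Weight Scaling.** Replace $t$ by a *temperature* $T>0$ in (5) and in the first expression in (4). The choice $T=1$ is the usual rule of multiplying the weights by $1-\delta$ at test time [1]. Smaller values sharpen the teacher's predictions, as is common in semi-supervised learning [15]. Exactly one temperature is unbiased.

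**Proposition 7.** *Under Assumptions 1–2, if $T\ne1-\delta$, then $q^*$ is neither a fixed point of self-training at temperature $T$ nor a maximizer of $I(Z;\tilde x)-T\,I(Z;x)$.*

Rescaling the weights is immaterial in [2], where only the decision boundary is used. It matters once the predictions are fed back into training.

## 6 Discussion

**Weak Teachers.** The score equations for (3) are

$$\mathbb E\,r_z(\tilde x)=p_z,\qquad t^{-1}\,\mathbb E[r_z(\tilde x)\,\tilde x]=\mathbb E[q_z(x)\,x].\tag{9}$$

Put $\Lambda=\operatorname{diag}(\mathbb E\lambda^{(\tau)})$ and $\Sigma=\operatorname{Cov}(\lambda^{(\tau)})$. Then $\operatorname{Cov}(x)=\Lambda+\Sigma$ and $\operatorname{Cov}(\tilde x)=t\Lambda+t^2\Sigma$. Linearizing (9) at zero weights shows that one round multiplies the differences $w_z-w_{z'}$ by $(\Lambda+t\Sigma)^{-1}(\Lambda+\Sigma)$.

This matrix has eigenvalues $(1+s)/(1+ts)$, where $s$ runs over the eigenvalues of $\Lambda^{-1}\Sigma$. To first order, directions unrelated to the topics are unchanged and the others are amplified. As the documents grow longer, the amplification tends to the altitude factor $1/(1-\delta)$.

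**Dropout and EM.** Supervised dropout links logistic regression to naive Bayes [2, 16]. The unsupervised counterpart of naive Bayes is EM [17], and our iteration reduces to it as $\delta\to1$.

To see this, fix a training set in which every word occurs, and let $\mu_z=\mathbb E[x\mid Z=z]$. The equations (9) are polynomial in $t$. At $t=0$ they read $r_z(0)=p_z$ and $r_z(e_j)=p_z\mu_{zj}/\mathbb Ex_j$. By the implicit function theorem the solution is smooth near $t=0$, and the first equation gives

$$r_z(0)=p_z\big(1-t\|\mu_z\|+t\,\mathbb E\|x\|\big)+O(t^2).$$

Hence (4) converges to $q_z^+(x)\propto p_z\Pi_{\mu_z}(x)$, which is the EM update.

**Conclusion.** Among all ways of labeling documents, the topics withstand dropout best, and this property suffices to learn them. Two limitations remain. The quantitative results take $K$ as known, with constants that grow rapidly in $K$. Also, Theorem 3 concerns a global maximizer, while Theorem 6 guarantees only local convergence. We do not know whether self-training reaches $q^*$ from almost every starting point, even for two topics.

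## A Technical Results

### A.1 The Topics Maximize the Score

We first show that a small deficit forces a law to be nearly Poisson. Step 1 below is Yu's convexity property [12], and Step 2 is a form of Wu's inequality [18]. Conditioning on a partial observation to obtain a nearly extremal law is an idea used in [19, 20]. The Markov chain in Step 3 is borrowed from the entropic Balog–Szemerédi–Gowers lemma [21].

**Lemma 8.** *Let $Q$ be a law on $\{0,1,\dots\}^d$ with finite second moments. Then $D(Q)\ge0$, and there is a $\nu\in[0,\infty)^d$ with*

$$\|Q-\Pi_\nu\|^2\le4\Big(1-\exp\Big\{-\frac{5D(Q)}{\min\{t,\delta\}}\Big\}\Big).$$

*Proof.* The moment assumption makes the entropies and divergences below finite. Draw $x\sim Q$ and give each word occurrence an independent uniform time in $[0,1]$. Let $x_A$ count the occurrences with times in $A$. Put

$$\phi(s)=\mathrm{KL}\big(\mathcal L(x_{[0,s]})\,\|\,\Pi_{s\mu}\big),\qquad x'=x_{[0,1/2]},\qquad x''=x_{(1/2,1]},\qquad \iota=I(x';x'').$$

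*Step 1: $D(Q)\ge\min\{t,\delta\}\,\iota$.* For disjoint intervals $A$ and $B$, the law of $(x_A,x_B)$ given $x_A+x_B$ does not depend on $Q$. So the divergence of $\mathcal L(x_A,x_B)$ from $\Pi_{|A|\mu}\otimes\Pi_{|B|\mu}$ equals $\phi(|A|+|B|)$. In particular $\iota=\phi(1)-2\phi(1/2)$. For $s+h\le1$, the chain rule gives

$$\phi(s+h)-\phi(s)=\mathbb E\,\mathrm{KL}\big(\mathcal L(x_{(1-h,1]}\mid x_{[0,s]})\,\|\,\Pi_{h\mu}\big).\tag{10}$$

If $s<s'\le1-h$, then $x_{[0,s]}$ and $x_{(1-h,1]}$ are independent given $x_{[0,s']}$. By convexity of KL, the right side of (10) is nondecreasing in $s$. Thus $\phi$ is monotone and midpoint convex, hence convex.

The function $s\phi(1)-\phi(s)$ is therefore concave. It vanishes at $0$ and $1$, equals $\iota/2$ at $1/2$, and equals $D(Q)$ at $t$. The claim follows.

*Step 2: given one half, the other is nearly Poisson.* Let $R=\mathcal L(x''\mid x')$, with mean $m=m(x')$. We claim that

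$$\beta:=\mathbb E\,\mathrm{KL}(R\,\|\,\Pi_m)\le\iota.$$

Let $R_s$ be the thinning of $R$ that keeps words with probability $s$, and put $\kappa=\mathbb E\,\mathrm{KL}(\Pi_m\|\Pi_{\mu/2})$. Since Poisson log-likelihood ratios are affine, (10) gives

$$\phi\big(\tfrac{1+s}2\big)-\phi\big(\tfrac12\big)=\mathbb E\,\mathrm{KL}(R_s\,\|\,\Pi_{sm})+s\kappa.\tag{11}$$

Fix $x'$, discard the coordinates with $m_j=0$, and let $s\to0$. Both $R_s$ and $\Pi_{sm}$ give mass $1-s\|m\|+O(s^2)$ to $0$, and mass $sm_j+O(s^2)$ to $e_j$. These points contribute $O(s^2)$ to the divergence.

At a document $v$ with $\|v\|\ge2$, the log-likelihood ratio is at most

$$-\log\Pi_{sm}(v)\le C_m\|v\|(\|v\|-1)\log(e/s).$$

The mean of $\|v\|(\|v\|-1)$ under $R_s$ is $O(s^2)$. Hence $\mathrm{KL}(R_s\|\Pi_{sm})=o(s)$.

By Step 1, this divergence is also at most $s\,\mathrm{KL}(R\|\Pi_m)$. Dominated convergence shows that the right side of (11) is $s\kappa+o(s)$. By convexity the left side is at least $s\phi(1/2)$, so $\kappa\ge\phi(1/2)$. Taking $s=1$ in (11) gives $\beta\le\iota$.

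*Step 3: joining the halves.* The pair $(x',x'')$ is exchangeable. Extend it to a Markov chain $U',x',x'',U''$ in which every adjacent pair has the same law. With $H=H(x')$, the chain has entropy $4H-3\iota$, so

$$H(x',x''\mid U',U'')\ge2H-3\iota.$$

Let $M=\mathcal L(x',x''\mid U',U'')$. Its expected cross-entropy with $\mathcal L(x',x'')$ is $2H-\iota$. Its expected cross-entropy with $\Pi_{m(U')}\otimes\Pi_{m(U'')}$ is $2(H-\iota+\beta)$. Therefore

$$\mathbb E\,\mathrm{KL}\big(M\,\|\,\mathcal L(x',x'')\big)+\mathbb E\,\mathrm{KL}\big(M\,\|\,\Pi_{m(U')}\otimes\Pi_{m(U'')}\big)\le2\iota+(\iota+2\beta)\le5\iota.$$

Choose a value of $(U',U'')$ at which the sum is at most $5\iota$. Put $\nu=m(U')+m(U'')$, and let $M'$ be the law of $x'+x''$ under $M$. Jensen's inequality and data processing give

$$-2\log\sum_v\sqrt{Q(v)\Pi_\nu(v)}\le\mathrm{KL}(M'\|Q)+\mathrm{KL}(M'\|\Pi_\nu)\le5\iota.$$

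Finally, Cauchy–Schwarz gives $\|Q-\Pi_\nu\|^2\le4\big(1-(\sum_v\sqrt{Q(v)\Pi_\nu(v)})^2\big)$. Step 1 completes the proof. ∎

*Proof of Theorem 1.* Let $Q_Z=\mathcal L(x\mid Z)$. Then

$$I(Z;x)=\mathbb E\,\mathrm{KL}(Q_Z\|\Pi_\mu)-\mathrm{KL}(P\|\Pi_\mu),\qquad I(Z;\tilde x)=\mathbb E\,\mathrm{KL}(\widetilde Q_Z\|\Pi_{t\mu})-\mathrm{KL}(\widetilde P\|\Pi_{t\mu}).$$

All terms are finite, and (8) follows. Poisson laws have zero deficit by direct calculation. By Lemma 8, all other laws have positive deficit. Thus $J(q)\le D(P)=J(q^*)$, with the stated equality condition.

In the case of equality, for $s\in[0,1]^d$,

$$\mathbb E e^{-s\cdot\mu(Z)}=\mathbb E\prod_j(1-s_j)^{x_j}=\mathbb E e^{-s\cdot\lambda^{(\tau)}}.$$

By uniqueness of Laplace transforms, $\mu(Z)$ and $\lambda^{(\tau)}$ have the same law. Their joint laws with $x$ then agree as well.

For the second bound, apply (8) conditionally on $\tau$ to get $I(Z;\tilde x\mid\tau)\le t\,I(Z;x\mid\tau)$. Since $Z$ and $\tau$ are independent given $x$,

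$$I(Z;\tilde x)\le I(Z;\tau)+I(Z;\tilde x\mid\tau)\le I(Z;\tau)+t\big(I(Z;x)-I(Z;\tau)\big).\qquad∎$$

### A.2 Near-Maximizers Are Close to the Posterior

The next lemma adapts the fact that $2K-1$ independent observations from the same component identify a $K$-component mixture [22].

**Lemma 9.** *Under Assumptions 1–2, let $q$ be a labeling, $\pi$ a probability vector, and $R_1,\dots,R_K$ laws of the form $\Pi_\nu$. Put $\epsilon=\sum_z\|Pq_z-\pi_zR_z\|$. Then $\operatorname{dist}(q,q^*)\le C(K,p_{\min},\gamma)\,\epsilon$.*

*Proof.* For Poisson laws $A_0,\dots,A_k$ and real numbers $a_0,\dots,a_k$, we have

$$|a_0|\prod_{i=1}^k\frac{\|A_0-A_i\|}{2k}\le\Big\|\sum_{i=0}^k a_iA_i\Big\|.\tag{12}$$

To see this, deal the words uniformly at random into pieces $x^1,\dots,x^k$. Under $A_i$ the pieces are independent with a common law $A_i'$, so $\|A_0-A_i\|\le k\|A_0'-A_i'\|$. Choose events $E_i$ with $A_0'(E_i)-A_i'(E_i)=\frac12\|A_0'-A_i'\|$, and consider

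$$\prod_{i=1}^k\big(\mathbb I\{x^i\in E_i\}-A_i'(E_i)\big).$$

This statistic is bounded by one in absolute value. It has mean zero under $A_1,\dots,A_k$, and its mean under $A_0$ is at least the product in (12). This proves (12).

Write $P_\tau=\Pi_{\lambda^{(\tau)}}$. The signed measure $\sum_\tau p_\tau^*P_\tau-\sum_z\pi_zR_z$ has norm at most $\epsilon$. Applying (12) with $A_0=P_\tau$ and $k=2K-1$ gives

$$\prod_z\|P_\tau-R_z\|\le C_1\epsilon\quad\text{for every }\tau.$$

We may assume that $C_1\epsilon<(\gamma/2)^K$, since dist never exceeds $2$. Then each $\tau$ has an index $\sigma(\tau)$ with $\|P_\tau-R_{\sigma(\tau)}\|<\gamma/2$. By Assumption 2, $\sigma$ is a permutation, and every other factor in the product exceeds $\gamma/2$. Hence $\|P_\tau-R_{\sigma(\tau)}\|\le C_2\epsilon$.

It follows that $\|\sum_\tau(p_\tau^*-\pi_{\sigma(\tau)})P_\tau\|\le(1+C_2)\epsilon$. A second use of (12) gives $|p^*_\tau-\pi_{\sigma(\tau)}|\le C_3\epsilon$. Since $Pq_\tau^*=p_\tau^*P_\tau$, the triangle inequality finishes the proof. ∎

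*Proof of Theorem 2.* Let $Q_z=\mathcal L(x\mid Z=z)$. By (8), $J(q^*)-J(q)=\sum_zp_zD(Q_z)$. Apply Lemma 9 with $\pi=p$, taking for $R_z$ the law given by Lemma 8 (or any Poisson law if $p_z=0$). By Jensen's inequality,

$$\epsilon^2\le\sum_zp_z\|Q_z-R_z\|^2\le\frac{20\,(J(q^*)-J(q))}{\min\{t,\delta\}}.\qquad∎$$

### A.3 The Generalization Bound

Define

$$\xi(x)=\log\frac{P(x)}{\Pi_\mu(x)}-\frac1t\,\mathbb E\Big[\log\frac{\widetilde P(\tilde x)}{\Pi_{t\mu}(\tilde x)}\,\Big|\,x\Big].$$

For any student $r$ with positive entries, put $\pi_z=\mathbb E r_z(\tilde x)$, a population expectation, and

$$N_z(x)=P(x)\exp\Big\{\frac1t\,\mathbb E\Big[\log\frac{r_z(\tilde x)}{\pi_z}\,\Big|\,x\Big]-\xi(x)\Big\}.$$

The mass bound below is an instance of the duality between entropy inequalities and Brascamp–Lieb inequalities [23].

**Lemma 10.** *We have $\|N_z\|\le1$ and*

$$\inf_\nu\|N_z-\Pi_\nu\|\le6\sqrt{(1-\|N_z\|)/\delta}.$$

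*If $r=r^*$, then $N_z=\Pi_{\lambda^{(z)}}$.*

*Proof.* The measure $R_z=\widetilde Pr_z/\pi_z$ is a probability distribution, and

$$t\log\frac{N_z(x)}{\Pi_\mu(x)}=\mathbb E\Big[\log\frac{R_z(\tilde x)}{\Pi_{t\mu}(\tilde x)}\,\Big|\,x\Big].$$

For $r=r^*$ we have $R_z=\Pi_{t\lambda^{(z)}}$, so the last claim follows from (7).

For a finite nonempty set $A$, let $Q=N_z\mathbb I_A/N_z(A)$. The display gives

$$-t\log N_z(A)=t\sum_xQ(x)\log\frac{Q(x)}{N_z(x)}=D(Q)+\mathrm{KL}(\widetilde Q\|R_z)\ge D(Q)\ge0.$$

Thus $N_z(A)\le1$. Since $t/\min\{t,\delta\}\le1/\delta$, Lemma 8 provides a $\nu$ with

$$\|Q-\Pi_\nu\|^2\le4\big(1-N_z(A)^{5/\delta}\big)\le20\,(1-N_z(A))/\delta.$$

Let $A$ increase to the whole space. Then $\|Q-N_z\|\to1-\|N_z\|$, and the bound follows because $1+\sqrt{20}<6$. ∎

*Proof of Theorem 3.* We follow the Hellinger analysis of maximum likelihood [24], using the offset symmetrization of [25]. Constants $C$ depend only on $K,p_{\min},\gamma,\delta$. We write $\widehat{\mathbb E}$ for the sample average.

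*Step 1: a likelihood inequality.* Let

$$\ell_{q,r}(x)=\sum_zq_z(x)\log\frac{\pi_zN_z(x)}{P(x)q_z(x)}.$$

Substituting the definitions gives

$$t\,\widehat{\mathbb E}\ell_{q,r}=\widehat V(q,r)+\delta\,\mathrm{KL}(\hat p\,\|\,\pi)-t\,\widehat{\mathbb E}\xi.\tag{13}$$

Choose $r'\in\mathcal F$ with $\widehat V(\hat q,r')\ge\widehat J_{\mathcal F}(\hat q)-1/n$, and smooth it to $\hat r=(r'+1/n)/(1+K/n)$. Smoothing lowers $\widehat V$ by at most $K/n$. Since $q^*,r^*\in\mathcal F$,

$$\widehat V(\hat q,\hat r)\ge\widehat V(q^*,r^*)-(K+2)/n.$$

By Lemma 10, $\ell_{q^*,r^*}=0$. Applying (13) to both pairs yields

$$t\,\widehat{\mathbb E}\ell_{\hat q,\hat r}\ge-Y,\qquad Y=\frac{K+2}n+\mathrm{KL}\big(\widehat{\mathbb E}q^*\,\|\,p^*\big).\tag{14}$$

Bounding KL by $\chi^2$ and using $\operatorname{Var}q_z^*(x)\le p_z^*$ gives $\mathbb EY\le(2K+2)/n$.

*Step 2: Hellinger affinity controls the distance.* For $q\in\mathcal F$ and a smoothed student $r$, put

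$$u(x)=\min\{1,ne^{\xi(x)/2}\}\sum_z\sqrt{\frac{q_z(x)\pi_zN_z(x)}{P(x)}},\qquad\eta=1-\mathbb Eu.$$

Cauchy–Schwarz and Lemma 10 give

$$(1-\eta)^2\le\mathbb Eu^2\le\sum_z\pi_z\|N_z\|\le1.$$

Hence $0\le\eta\le1$, $\mathbb E(u-1)^2\le2\eta$, and $\sum_z\pi_z(1-\|N_z\|)\le2\eta$. We also have

$$\sum_{z,x}\Big(\sqrt{P(x)q_z(x)}-\sqrt{\pi_zN_z(x)}\Big)^2\le2\eta,\qquad\text{so}\qquad\sum_z\|Pq_z-\pi_zN_z\|\le2\sqrt{2\eta}.$$

By Lemma 10 and Jensen's inequality, $\sum_z\pi_z\inf_\nu\|N_z-\Pi_\nu\|\le6\sqrt{2\eta/\delta}$. Lemma 9 now gives

$$\operatorname{dist}(q,q^*)^2\le C\eta.\tag{15}$$

*Step 3: a bounded loss.* Let $f=1-u$ where $u\le1$, and $f=-\log u$ where $u>1$. Then $1-u\le f\le-\log u$ and $|f|\le|u-1|$. Therefore

$$\mathbb Ef\ge\eta,\qquad\mathbb Ef^2\le2\,\mathbb Ef.$$

We can rewrite $u$ as

$$u(x)=\min\{e^{-\xi(x)/2},n\}\sum_z\sqrt{q_z(x)}\ \pi_z^{-\delta/(2t)}\exp\Big\{\frac{\mathbb E[\log r_z(\tilde x)\mid x]}{2t}\Big\}.\tag{16}$$

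Since $\pi_z\ge1/(n+K)$, we have $u\le n^C$ and $|f|\le B:=C\log n$.

Lemma 10 with a constant student shows that $\mathbb Ee^{-\xi}\le1$. So, with probability at least $1-1/n$, every training document has $e^{-\xi}\le n^2$. On this event, Jensen's inequality gives $f\le-\log u\le-\ell_{q,r}/2$ at every training document.

Let $\hat\eta$ be the value of $\eta$ at $(\hat q,\hat r)$. By (14),

$$\mathbb E\hat\eta\le\frac Cn+\mathbb E\sup_f\big(\mathbb Ef-2\widehat{\mathbb E}f\big),\tag{17}$$

where the supremum runs over all the losses above and the zero function.

*Step 4: symmetrization.* Put $g=2f-f^2/4$. Since $\mathbb Ef^2\le2\mathbb Ef$,

$$\mathbb Ef-2\widehat{\mathbb E}f\le(\mathbb E-\widehat{\mathbb E})g-\tfrac14(\mathbb E+\widehat{\mathbb E})f^2.$$

Introduce an independent copy of the sample and independent uniform signs $s_i$. The expected supremum in (17) is then at most

$$\frac2n\,\mathbb E\sup_fS_f,\qquad S_f=\sum_i\Big(s_ig(x^{(i)})-\tfrac14f(x^{(i)})^2\Big).$$

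Condition on the sample. We have $|g|\le L|f|$ with $L=2+B/4$, so $\mathbb E\exp\{S_f/(2L^2)\}\le1$. The maximum of $S_f$ over any $\mathcal N$ functions thus has expectation at most $2L^2\log\mathcal N$.

It remains to discretize. Cover the teachers at radius $\epsilon$ under the empirical distribution. Cover the unsmoothed students at radius $\epsilon$ under its dropout version. Cover the values of $\pi$ by a grid of mesh $\epsilon$.

Within one cell of the product cover, $q(x^{(i)})$ varies by at most $2n\epsilon$, and $\mathbb E[\log r_z(\tilde x)\mid x^{(i)}]$ varies by at most $2n^2\epsilon$. By (16), $f(x^{(i)})$ varies by at most $n^C\sqrt\epsilon$. Choose $\epsilon=n^{-C'}$ to make this at most $1/n$, and keep one loss from each nonempty cell. Then $\log\mathcal N\le Cd_{\mathcal F}\log n$, and passing to these representatives changes $S_f$ by at most $CB$.

We conclude that $\mathbb E\hat\eta\le Cd_{\mathcal F}\log^3n/n$. The theorem follows from (15). ∎

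*Proof of Corollary 4.* We first bound the complexity of $\mathcal F_{\rm lin}$. Each coordinate of a logistic model has the form

$$q_z=\Big(1+\sum_{k\ne z}\frac{b_k}{1-b_k}\Big)^{-1},$$

where each $b_k$ is the logistic function of an affine score. Since $q_z\le1-b_k$, this expression is 1-Lipschitz in each $b_k$.

The functions $b_k$ belong to a $[0,1]$-valued class of pseudo-dimension at most $d+1$. By Haussler's bound [26], such a class has $L_1$ packing numbers at most $e(d+2)(2e/\epsilon)^{d+1}$ under every distribution. Hence $\mathcal F_{\rm lin}$ has complexity at most $C(K)d$.

Now put $a_\tau=2\,\mathbb P[y=1\mid\tau]-1$, so that $a\cdot q^*(x)=2\,\mathbb P[y=1\mid x]-1$. After renaming the classes, the rule $\mathbb I\{a\cdot\hat q(x)>0\}$ has excess risk at most

$$\mathbb E_x\big|a\cdot(\hat q(x)-q^*(x))\big|\le\operatorname{dist}(\hat q,q^*).$$

Given $\hat q$, the candidate rules have VC dimension at most $K$. Empirical risk minimization therefore adds $O(\sqrt{K/n_\ell})$ in expectation, and Theorem 3 completes the proof. ∎

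### A.4 Convergence and Bias

*Proof of Proposition 5.* Because $q$ is positive, the superlevel sets of the objective in (3) have bounded score differences at $0$, and at $e_j$ for every word $j$ that occurs. So the maximum is attained, and it satisfies (9).

Let $q'$ be any positive labeling, with frequencies $p'$. Define $r'_z\propto(p_z'/p_z)\,r_z$, which belongs to $\mathcal F_{\rm lin}$. Then

$$V(q',r')=\mathbb E\sum_zq_z'(x)\Big[\log\frac{r_z(\tilde x)}{p_z}-t\log\frac{q_z'(x)}{p_z}\Big]-\mathbb E\log\sum_z\frac{p_z'r_z(\tilde x)}{p_z}+t\,\mathrm{KL}(p'\|p).$$

By Jensen's inequality and (9), the second expectation is at most zero. The last two terms vanish when $q'=q$. By (4), the first term equals a constant minus $t\,\mathbb E\,\mathrm{KL}(q'\|q^+)$. Hence

$$J_{\rm lin}(q')\ge J_{\rm lin}(q)+t\,\mathbb E\,\mathrm{KL}(q\|q^+)-t\,\mathbb E\,\mathrm{KL}(q'\|q^+),\tag{18}$$

with equality at $q'=q$. Take $q'=q^+$. ∎

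*Proof of Theorem 6.* Parametrize $\mathcal F_{\rm lin}$ by $\theta\in\mathbb R^{(K-1)(d+1)}$, setting the last score to zero, and let $q^*=q_{\theta^*}$. The logistic loss has a positive definite Hessian, because $\tilde x$ takes each of the values $0,e_1,\dots,e_d$ with positive probability.

By (9) and the inverse function theorem, the parameters of $q^+$ depend smoothly on the moments $\mathbb E[q_z(x)(1,x)]$. All moments of $x$ are finite, so one round of self-training defines a smooth map $\theta\mapsto\Phi(\theta)$.

The student of $q^*$ is $r^*$, which has $w_z=\log\lambda^{(z)}$ and $c_z=\log p_z^*-t\|\lambda^{(z)}\|$. Thus (4) gives $\Phi(\theta^*)=\theta^*$.

Consider the smooth function $G(\theta)=J(q^*)-J_{\rm lin}(q_\theta)$, which vanishes at $\theta^*$. In what follows, $\theta$ is near $\theta^*$ and positive constants may depend on the model. The parameter $\theta$ is a smooth function of $q_\theta(0),q_\theta(e_1),\dots,q_\theta(e_d)$, and the $q_\tau^*$ are distinct functions. Therefore $\operatorname{dist}(q_\theta,q^*)\ge c|\theta-\theta^*|$.

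Theorem 2 and $J_{\rm lin}\le J$ now give $G(\theta)\ge c|\theta-\theta^*|^2$. So $\nabla^2G(\theta^*)$ is positive definite, and $G\le C|\nabla G|^2$ near $\theta^*$.

In (18), take $q=q_\theta$ and $q'=q_{\theta'}$. The two sides touch at $\theta'=\theta$, so their gradients in $\theta'$ agree there. This gives $|\nabla G(\theta)|\le C|\Phi(\theta)-\theta|$. Proposition 5 then yields

$$G(\Phi(\theta))\le G(\theta)-c|\Phi(\theta)-\theta|^2\le(1-c')\,G(\theta).$$

Expanding both sides at $\theta^*$ shows that the Jacobian of $\Phi$ at $\theta^*$ has operator norm less than one in the norm defined by $\nabla^2G(\theta^*)$. Thus $\Phi$ is a contraction on a closed ball $\mathcal B$ about $\theta^*$ in this norm.

By Cauchy–Schwarz, the moments $\mathbb E[q_z(x)(1,x)]$ are continuous in $q$ for the $L_1(P)$ distance. If $\epsilon_0$ is small enough, the first iterate therefore lies in the interior of $\mathcal B$ after renaming the classes. This proves part 1.

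For part 2, the uniform law of large numbers applies to both sides of (9), and to their parameter derivatives, on compact sets. Hence the empirical update $\widehat\Phi$ converges in probability to $\Phi$ in $C^1(\mathcal B)$. The central limit theorem applied to (9) gives $\widehat\Phi(\theta^*)-\theta^*=O_P(n^{-1/2})$.

With probability tending to one, $\widehat\Phi$ is thus a contraction of $\mathcal B$ with constant bounded away from one, and the first empirical iterate lies in $\mathcal B$. The iterates then converge geometrically to a fixed point within $O_P(n^{-1/2})$ of $\theta^*$. Since $\operatorname{dist}(q_\theta,q^*)\le C|\theta-\theta^*|$, part 2 follows. ∎

*Proof of Proposition 7.* The student of $q^*$ is $r^*$ at any temperature. By (7), the next teacher is

$$q_z^+(x)\propto p_z^*\,\Pi_{\lambda^{(z)}}(x)^{t/T}.$$

The topics are distinct, so $q^+\ne q^*$ when $T\ne t$.

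The proof of Proposition 5 holds with $T$ in place of $t$. Write $J^T$ and $J^T_{\rm lin}$ for the objectives at temperature $T$. Then

$$J^T(q^+)\ge J^T_{\rm lin}(q^+)>J^T_{\rm lin}(q^*)=J^T(q^*).\qquad∎$$
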